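# Information thresholds for Bayesian robustness under generalized moment conditions in hierarchical mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract** A global robustness analysis often replaces the prior by the class of all priors satisfying $m$ generalized moment conditions. We determine how large $m$ must be for such an analysis to be informative in a hierarchical mixture model. The kernel is smooth in a parameter ranging over a compact rectangle, the data come from an arbitrary reference prior, and the conditions are chosen before sampling and hold for priors asymptotically close to it. If $m$ is of smaller order than the exponential of the information in the $n$ observations, then every hypothesis left undecided by the reference posterior has a range of posterior probabilities tending to $[0,1]$, whatever the conditions are. If $m$ is of larger order than the same quantity at a sample size $n^{1+o(1)}$, suitable conditions asymptotically determine the posterior distribution of any preassigned functional. For Gaussian location and Poisson kernels we compute the threshold, with its leading constant, under Dirichlet and Pitman–Yor priors whose base measure has full support and bounded density. For a Dirichlet process with precision $\theta$ in dimension $d\ge2$ it is $\log m\sim\theta(d+1)(\log n)^2/8$. In the same models we find the narrowest range of a predictive probability that $m$ conditions can achieve with unlimited data, to first order in the exponent.

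**Keywords** Bayesian robustness analysis · Generalized moment classes · Hierarchical mixture models · Dirichlet process · Information density

## 1 Introduction

An elicitation yields finitely many statements about a prior, and these define a class $\Gamma$ of priors. The global approach to robustness, surveyed in Rios Insua and Ruggeri (2000), reports the range

$$\sup_{q\in\Gamma}\frac{\int g\,l\,dq}{\int l\,dq}-\inf_{q\in\Gamma}\frac{\int g\,l\,dq}{\int l\,dq},$$

where $l$ is the likelihood and $g$ is the quantity of interest. When the statements are bounds on $m$ prior expectations, $\Gamma$ is a generalized moment class, and the range can be studied by the moment theory of Kemperman (1987); see Betrò and Guglielmi (2000). Betrò et al. (2006) brought this approach to hierarchical mixtures, where $q$ is the law of a random mixing distribution. Under regularity conditions they reduced the problem to linear semi-infinite programming. This describes the range for a given class, but does not say how much must be elicited before the range can be narrow.

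The closest results on that question are negative. Gustafson and Wasserman (1995) found that local measures of sensitivity to the prior diverge with the sample size. Owhadi et al. (2015a,b) proved that, if only finitely many features of an unrestricted sampling distribution are constrained, posterior values can fill the whole range of $g$. They called this brittleness and asked for a stability condition that would exclude it. Owhadi and Scovel (2016) gave a quantitative version. These results use sampling distributions that give arbitrarily small probability to the observed data, which a fixed positive kernel on a compact parameter set does not allow. They do not locate a boundary between brittleness and robustness.

The purpose of this paper is to locate that boundary for mixtures with a smooth kernel and a compact parameter set. Let $\iota_n$ be the information density of $n$ observations under a reference prior. We show that about $e^{\iota_n}$ conditions are necessary, and that they are sufficient once $n$ is replaced by $n^{1+o(1)}$ (Theorem 3.3). This holds for every reference prior. The answer is the same for all functionals with a continuous prior distribution, so it cannot be reduced by restricting attention to one such functional and tailoring the conditions to it.

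For Gaussian location and Poisson mixtures in dimension $d$, with a base measure of full support and bounded density, the transition occurs at $\log m\sim I_n$ (Theorem 4.1), where

$$I_n=\begin{cases}\dfrac{\theta(d+1)}{8}(\log n)^2&\text{for a Dirichlet process with precision }\theta,\ d\ge2,\\[3mm]\dfrac{(\log n)^{d+1}}{2\,(d+1)!\,(\log\log n)^d}&\text{for a Dirichlet process with }d=1,\text{ or a Pitman–Yor process with positive discount.}\end{cases}\tag{1}$$

In these models, therefore, no number of conditions polynomial in $n$ avoids brittleness. Theorem 4.2 quantifies the range that remains when $m$ is fixed and $n\to\infty$.

The use of the information density follows Han and Verdú (1993). Its expectation was studied by Clarke and Barron (1990) and Haussler and Opper (1997). Our robust classes prescribe the probabilities of a partition, a classical form of prior information (see, e.g., O'Hagan and Berger 1988). The computation of (1) builds on the moment methods of Ghosal and van der Vaart (2001) and Wu and Yang (2020). The former paper gives one-sided entropy and prior mass bounds of order $\log^2(1/\varepsilon)$ on the line, and Chen and Wu (2026) give local entropy bounds leading to optimal estimation rates. Here matching bounds are needed, including the constant.

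Section 2 formulates the problem. Section 3 contains the general theory, which is applied to Dirichlet and Pitman–Yor mixtures in Sect. 4. Two examples follow in Sect. 5, and the technical estimates are proved in the appendices.

## 2 The problem

Let $\mathcal Y\subset\mathbb R^d$ be a compact rectangle with nonempty interior. Let $\mathcal S$ be the compact space of probability measures on $\mathcal Y$ with the weak topology. Let $k(x;y)$ be a probability density in $x$ with respect to a $\sigma$-finite measure $\lambda$, continuous in $y$. The model is

$$X_i\mid Y_i\overset{\text{ind}}{\sim}k(\cdot\,;Y_i),\qquad Y_i\mid\tilde\pi\overset{\text{iid}}{\sim}\tilde\pi,\qquad\tilde\pi\sim q .$$

For a sample $x=(x_1,\dots,x_n)$ put

$$p_\pi=\int k(\cdot\,;y)\,\pi(dy),\qquad l(\pi)=\prod_{i=1}^np_\pi(x_i),\qquad M_q(x)=\int l\,dq,\qquad q(H\mid x)=\frac{\int_Hl\,dq}{M_q(x)} .$$

Posterior extrema are taken over priors with $M_q(x)>0$. A *generalized moment class of size $m$* is a set

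$$\Gamma=\Big\{q:\ f_i\in L^1(q),\ \int f_i\,dq\le\alpha_i,\ i=1,\dots,m\Big\},$$

where the $f_i:\mathcal S\to\mathbb R$ are arbitrary Borel functions. Conditions may be repeated, so a class of size $m$ also has every larger size.

Fix a reference prior $q_0$, to be thought of as the outcome of a complete elicitation, and write $M_0=M_{q_0}$. The symbols $P$ and $E$, and convergence in probability, refer to the model with $q=q_0$. With $X=(X_1,\dots,X_n)$, the *information density* is

$$\iota_n=\log\frac{l(\tilde\pi)}{M_0(X)} .$$

Its expectation is the mutual information between $\tilde\pi$ and $X$.

We consider sequences of classes $\Gamma_n$. They may depend on $q_0$, the kernel and the functional of interest, but not on the data, since conditions on $l$ and $gl$ would make the problem trivial. Write $\|q-q'\|=\sup_H|q(H)-q'(H)|$. We call the sequence

- *compatible* if $\inf_{q\in\Gamma_n}\|q-q_0\|\to0$, as happens when $q_0\in\Gamma_n$;
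- *robust for* a Borel function $g:\mathcal S\to\mathbb R$ if
$$\sup_{q\in\Gamma_n}\ \sup_{t\in\mathbb R}\ |q(g\le t\mid X)-q_0(g\le t\mid X)|\to0\quad\text{in probability;}$$
- *brittle* if, for every $\eta>0$, with probability tending to one, all Borel sets $H$ with $q_0(H\mid X)\ge\eta$ satisfy $\sup_{q\in\Gamma_n}q(H\mid X)\ge1-\eta$.

A statement holds with probability tending to one if it holds on measurable events whose probability tends to one. Thus the suprema need not be measurable.

Brittleness can be applied to both $H$ and $H^c$. Hence every hypothesis with reference posterior probability in $[\eta,1-\eta]$ has upper probability tending to one and lower probability tending to zero. This includes every credible set of level $0.95$. If $g$ has a continuous distribution under $q_0$, a brittle sequence is not robust for $g$, as one sees at the posterior median. The notion is weaker than that of Owhadi et al. (2015a), since it says nothing about hypotheses that the reference posterior has ruled out. Theorem 4.2(ii) shows that their stronger conclusion can fail in our setting.

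We shall pass from $q_0$ to nearby priors as follows. The joint laws of $(\tilde\pi,X)$ under $q$ and $q_0$ are at distance $\|q-q_0\|$, and by the triangle inequality

$$E\Big|\frac{M_q(X)}{M_0(X)}-1\Big|\le2\|q-q_0\|,\qquad E\,\|q(\cdot\mid X)-q_0(\cdot\mid X)\|\le2\|q-q_0\|,\tag{2}$$

however $q(\cdot\mid x)$ is defined where $M_q(x)=0$.

## 3 Some theory on the size of a generalized moment class

The first result is nonasymptotic. Its proof does not use the mixture structure and applies to any dominated model.

**Theorem 3.1** *Let $\Gamma$ have size $m$ and contain $q_0$. Let $0<\eta<1$ and $\tau=2(m+1)/\eta^3$. There is a measurable function $\xi(x)\ge0$ with*

$$E\,\xi(X)\le\eta+P(\iota_n<\log\tau)$$

*and the following property. If $M_0(x)>0$ and $q_0(H\mid x)>\xi(x)$, then some $q\in\Gamma$ satisfies $q(H\mid x)\ge1-\eta$. This $q$ has a bounded density with respect to $q_0$, nowhere smaller than $1-\eta$.*

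*Proof* Let $V$ be the span of $1,f_1,\dots,f_m$ in $L^1(q_0)$. By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Take such a basis $(v_i)$ of $V$. By the Hahn–Banach theorem the functionals are represented by Borel functions $u_i$ with $|u_i|\le1$, so that

$$f=\sum_iv_i\int fu_i\,dq_0\qquad q_0\text{-a.s., for each }f\in V.\tag{3}$$

The function $s=\sum_i|v_i|$ has integral at most $m+1$. Define

$$S_x=\{\pi:\ s(\pi)\le(m+1)/\eta,\ \ l(\pi)\ge\tau M_0(x)\},\qquad\xi(x)=q_0(S_x^c\mid x).$$

Since $E\,\xi(X)=P(\tilde\pi\notin S_X)$, Markov's inequality gives the stated bound.

If $q_0(H\mid x)>\xi(x)$, then $q_0(H\cap S_x)>0$. Let $\nu$ be $q_0$ conditioned on $H\cap S_x$, and put $\kappa=\sum_iu_i\int v_i\,d\nu$. Then $|\kappa|\le(m+1)/\eta$, and (3) gives $\int f\kappa\,dq_0=\int f\,d\nu$ for $f\in V$. With $w=\eta^2/(m+1)$, set

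$$dq=w\,d\nu+(1-w\kappa)\,dq_0 .$$

We have $|w\kappa|\le\eta$, and $q$ and $q_0$ give the same integral to each element of $V$. So $q$ is a probability measure in $\Gamma$ with a density as stated. Finally,

$$q(H^c\mid x)\le\frac{2M_0(x)}{w\tau M_0(x)}=\eta.\qquad\square$$

*Remark 1* The perturbed prior is an absolutely continuous $\eta$-contamination of $q_0$. The conclusion therefore does not depend on the discrete priors that arise as extremal solutions of moment problems. Auerbach bases serve a related purpose in sampling for $\ell_p$ regression (Dasgupta et al. 2009).

For the opposite direction we introduce the following condition.

- **H1:** $k(x;\cdot)\in C^\infty(\mathcal Y)$ for all $x$, and $\int\sup_y|\partial_y^jk(x;y)|\,\lambda(dx)<\infty$ for every multi-index $j$, including $j=0$.

It holds for Bernoulli and Poisson kernels, and for Gaussian location–scale kernels with scale bounded away from zero. Identifiability is not required.

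Let $e_L(x)$ be the uniform distance on $\mathcal Y$ from $k(x;\cdot)$ to the polynomials of degree at most $L$. Jackson's theorem (Timan 1963) bounds it by $C_aL^{-a}\|k(x;\cdot)\|_{C^a}$ for every positive integer $a$. Let $L_n$ be the least $L$ with $\int e_L\,d\lambda\le n^{-4}$, and put

$$D_n=\binom{L_n+d}{d},\qquad\rho_n=4\Big(\frac{D_n\log n}{n}\Big)^{1/2}.$$

Under H1 we have $D_n=n^{o(1)}$.

Unless otherwise stated, distances, diameters and closed balls $B(\pi,r)$ refer to the Hellinger pseudometric $h(\pi,\pi')=\|\sqrt{p_\pi}-\sqrt{p_{\pi'}}\|_{L^2(\lambda)}$, which is continuous on $\mathcal S\times\mathcal S$. For $U\subset\mathcal S$, let $\overline l_U$ and $\underline l_U$ be the supremum and infimum of $l$ on $U$, with $\overline l_\emptyset=0$. They are measurable in $x$ by separability.

**Lemma 3.1** *Under H1 the following hold as $n\to\infty$.*

*(a) If $nD_n^3\delta_n^2\to0$, then $\int(\overline l_U-\underline l_U)\,d\lambda^n\to0$ uniformly over nonempty sets $U$ of diameter at most $\delta_n$.*

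*(b) $\int\min(\overline l_T,\overline l_R)\,d\lambda^n\to0$ uniformly over pairs of sets with $h>\rho_n$ on $T\times R$.*

*(c) There are estimators $\hat\pi_n(X)$ with $P(h(\hat\pi_n,\tilde\pi)>\rho_n)\to0$.*

*Proof* See Appendix A.

On $\{\iota_n\le t\}$ we have $l(\tilde\pi)\le e^tM_0(X)$. Integrating this inequality over $\{\tilde\pi\in T\cap B(\hat\pi_n,\rho_n)\}$ and using (c) gives, uniformly in $t$ and in the Borel set $T$,

$$P(\tilde\pi\in T,\ \iota_n\le t)\le e^t\sup_\pi q_0\big(T\cap B(\pi,\rho_n)\big)+o(1).\tag{4}$$

**Theorem 3.2** *Assume H1 and $nD_n^3\delta_n^2\to0$. Suppose that $N_n$ Borel sets of diameter at most $\delta_n$ have a union $\mathcal U_n$ with $q_0(\mathcal U_n)\to1$. Let $m_n/N_n\to\infty$.*

*(i) For every Borel $g$ there is a compatible sequence of classes of size $m_n$ that is robust for $g$.*

*(ii) These classes can be taken to contain $q_0$ if $\mathcal U_n$ contains all points within distance $\rho_n$ of a Borel set $T_n$ with $q_0(T_n)\to1$.*

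*(iii) $P(\iota_n>\log m_n)\to0$.*

*Proof* We may assume that the sets are disjoint, and we call them cells. Let $R=\mathcal U_n^c$. Let $q_*$ be $q_0$ conditioned on $\mathcal U_n$ in case (i), and $q_*=q_0$ in case (ii). Write $M_*=M_{q_*}$ and $b=\lfloor(m_n-1)/(2N_n)\rfloor$, so that $b\to\infty$.

In each cell $U$ of positive mass, take quantiles of orders $1/b,\dots,(b-1)/b$ of $g$ under $q_*(\cdot\mid U)$. Divide $U$ according to which of these values $g$ equals, or which of the complementary open intervals it lies in. There are fewer than $2b$ pieces, and those of the second kind have mass at most $q_*(U)/b$. Together with $R$ and the null cells, they form a partition of $\mathcal S$ into at most $m_n$ sets. Define $\Gamma_n$ by requiring $q(A)\le q_*(A)$ for each set $A$ of the partition. These inequalities force equality.

Let $H=\{g\le t\}$, where $t=\infty$ is allowed. In each cell $H$ splits at most one piece, necessarily of the second kind. Hence $|q(H\cap U)-q_*(H\cap U)|\le q_*(U)/b$ for $q\in\Gamma_n$. Writing $l=\underline l_U+(l-\underline l_U)$ on $U$, we obtain

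$$\Big|\int_Hl\,dq-\int_Hl\,dq_*\Big|\le Z:=\frac{M_*}{b}+\sum_Uq_*(U)(\overline l_U-\underline l_U)+q_*(R)\,\overline l_R .$$

Applying this to numerator and denominator gives $|q(H\mid x)-q_*(H\mid x)|\le2Z/M_*$. By Lemma 3.1(a),

$$\int\min(1,Z/M_*)\,M_*\,d\lambda^n\le o(1)+\int\min\big(M_*,\,q_*(R)\,\overline l_R\big)\,d\lambda^n .$$

The last integral vanishes in case (i). In case (ii) it is at most $q_0(T_n^c)+\int\min(\overline l_{T_n},\overline l_R)\,d\lambda^n$, which tends to zero by Lemma 3.1(b). Since $\|q_*-q_0\|\to0$, (i) and (ii) follow from (2).

For (iii), the cells with $q_0(U)<2/m_n$ have total mass at most $2N_n/m_n\to0$. If $\pi$ lies in any other cell $U$, then $M_0\ge2\underline l_U/m_n$. Given $\tilde\pi=\pi$, the event $\iota_n>\log m_n$ therefore implies $l(\pi)>2\underline l_U$. This has probability at most $2\int(\overline l_U-\underline l_U)\,d\lambda^n\to0$. $\square$

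We can now prove the main general result. Put $\delta_n=(nD_n^3\log n)^{-1/2}$, and let $n'$ be the least integer not smaller than $n$ with $8\rho_{n'}\le\delta_n$. Then $n'=n^{1+o(1)}$, and $n'$ depends only on $n$ and the kernel. If $D_n$ is bounded by a power of $\log n$, so is $n'/n$.

**Theorem 3.3** *Assume H1, and let $q_0$ be any prior on $\mathcal S$.*

*(i) If $\iota_n-\log m_n\to+\infty$ in probability, every compatible sequence of classes of size $m_n$ is brittle.*

*(ii) If $\iota_{n'}-\log m_n\to-\infty$ in probability, then for every Borel $g$ some compatible sequence of classes of size $m_n$ is robust for $g$.*

*Proof* (i) Choose $q_n\in\Gamma_n$ with $\|q_n-q_0\|\to0$. By (2), the hypothesis also holds with $q_n$ as the reference prior. Fix $0<\eta'\le\eta<1$ and apply Theorem 3.1 to $q_n$ with parameter $\eta'$. It gives $P(\xi(X)\ge\eta/2)\le2\eta'/\eta+o(1)$. By (2), the posteriors of $q_n$ and $q_0$ are within $\eta/2$ with probability tending to one. When this holds and $\xi(X)<\eta/2$, every $H$ with $q_0(H\mid X)\ge\eta$ has $q_n(H\mid X)>\xi(X)$, and so has upper probability at least $1-\eta$. Now let $\eta'\to0$.

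(ii) Choose $c_n\to\infty$ so slowly that $P(\iota_{n'}\le\log m_n-2c_n)\to1$. Write $\rho=\rho_{n'}$ and

$$T=\{\pi:\ q_0(B(\pi,2\rho))\ge e^{c_n}/m_n\}.$$

A ball of radius $\rho$ that meets $T^c$ has mass less than $e^{c_n}/m_n$. Hence (4), applied to $T^c$ at sample size $n'$, gives $q_0(T^c)\le e^{-c_n}+o(1)$.

Take a maximal subset of $T$ with mutual distances greater than $4\rho$. The balls of radius $2\rho$ about its points are disjoint, so it has at most $m_ne^{-c_n}$ points. The balls of radius $4\rho$ about them cover $T$ and have diameter at most $\delta_n$. Theorem 3.2(i) applies. $\square$

## 4 Solving the problem for Dirichlet and Pitman–Yor mixtures

In this section we assume the following.

- **I1:** $k(\cdot\,;y)$ is the $d$-variate normal density with mean $y$ and identity covariance; or it is the product of $d$ Poisson densities with mean vector $y$, and $\mathcal Y\subset(0,\infty)^d$.
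- **I2:** $q_0$ is the law of $\tilde\pi=\sum_iw_i\delta_{y_i}$, where $w_i=V_i\prod_{u<i}(1-V_u)$ and the variables $V_i\sim\mathrm{Beta}(1-\sigma,\theta+i\sigma)$ and $y_i\sim G$ are all independent. Here $0\le\sigma<1$, $\theta>-\sigma$, and $G$ has support $\mathcal Y$ and a bounded density.

This is the process of Pitman and Yor (1997), and $\sigma=0$ gives the Dirichlet process. The representation shows that $q_0$ charges every nonempty open subset of $\mathcal S$.

For a multi-index $j$ let $\mu_j(\pi)=\int y^j\,\pi(dy)$. Write $\mathrm{KL}(\pi,\pi')=\int p_\pi\log(p_\pi/p_{\pi'})\,d\lambda$, and let $\overline k$ and $\underline k$ be the supremum and infimum of the kernel over $y$.

**Lemma 4.1** *Under I1, condition H1 holds, $D_n=O((\log n)^d)$ and $\int\overline k^2/\underline k\,d\lambda<\infty$. There is a constant $C_0$ such that the continuous metric*

$$h_*(\pi,\pi')=\sum_{j\ne0}\frac{C_0^{|j|}}{\sqrt{j!}}\,|\mu_j(\pi)-\mu_j(\pi')|$$

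*satisfies $h^2\le\mathrm{KL}\le h_*^2$, and such that*

$$|\mu_j(\pi)-\mu_j(\pi')|\le C_0^{|j|}\sqrt{j!}\;h(\pi,\pi').\tag{5}$$

For small $\varepsilon$ put $\ell=\log(1/\varepsilon)$ and

$$\psi(t)=\frac{2^d}{(d+1)!}\,\frac{t^{d+1}}{(\log t)^d},\qquad\Psi(\varepsilon)=\begin{cases}\theta(d+1)\ell^2/2&\text{if }\sigma=0\text{ and }d\ge2,\\ \psi(\ell)&\text{otherwise.}\end{cases}$$

The quantity in (1) satisfies $I_n\sim\Psi(n^{-1/2})$. The next result says that, at resolution $\varepsilon$, the prior is spread over about $e^{\Psi(\varepsilon)}$ points.

**Proposition 4.1** *Under I1–I2 there are Borel sets $T_\varepsilon$ such that, as $\varepsilon\to0$, $q_0(T_\varepsilon)\to1$ and*

*(a) $\sup_\pi q_0(T_\varepsilon\cap B(\pi,\varepsilon))\le\exp\{-(1-o(1))\Psi(\varepsilon)\}$;*

*(b) for every fixed $c>0$, the points within distance $\varepsilon\ell^c$ of $T_\varepsilon$ can be covered by $\exp\{(1+o(1))\Psi(\varepsilon)\}$ Borel sets of $h_*$-diameter at most $\varepsilon$.*

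Both results are proved in Appendix B.

**Theorem 4.1** *Under I1–I2, $\iota_n/I_n\to1$ in probability. Moreover, for every $\eta\in(0,1)$:*

*(i) if $\log m_n\le(1-\eta)I_n$, every compatible sequence of classes of size $m_n$ is brittle;*

*(ii) if $\log m_n\ge(1+\eta)I_n$, then for every Borel $g$ there are classes of size $m_n$ that contain $q_0$ and are robust for $g$.*

*Proof* By Lemma 4.1, $\rho_n$ and $\delta_n$ differ from $n^{-1/2}$ by at most a power of $\log n$. Thus $\Psi(\rho_n)\sim\Psi(\delta_n)\sim I_n$. Inequality (4) with $T=T_{\rho_n}$ and Proposition 4.1(a) give $P(\iota_n\le(1-\eta/2)I_n)\to0$. Statement (i) follows from Theorem 3.3(i).

Next use Proposition 4.1(b) with $\varepsilon=\delta_n$ and $c$ so large that $\varepsilon\ell^c\ge\rho_n$. The hypotheses of Theorem 3.2(ii) hold with $\log N_n\le(1+o(1))I_n$, which proves (ii). Theorem 3.2(iii) gives the upper bound on $\iota_n/I_n$. $\square$

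In practice the elicitation stops while the data continue to accumulate. Let $g(\pi)=\int_Fp_\pi\,d\lambda$ be the probability that a future observation falls in a set $F$, and suppose that $g$ is not constant on $\mathcal S$. Let $R_n(\Gamma)$ be the range over $\Gamma$ of the posterior expectation of $g$. For large $m$, define $\varepsilon_m\to0$ by $\Psi(\varepsilon_m)=\log m$.

**Theorem 4.2** *Assume I1–I2 and fix $\eta\in(0,1)$. The following bounds hold almost surely under sampling from $p_{\pi_0}$, for all $\pi_0$ in a set whose $q_0$-probability tends to one as $m\to\infty$.*

*(i) For any classes $\Gamma_m$ of size $m$ containing $q_0$, $\ \liminf_{n\to\infty}R_n(\Gamma_m)\ge\varepsilon_m^{1+\eta}$.*

*(ii) For suitable classes $\Gamma_m$ of size $m$ containing $q_0$, $\ \limsup_{n\to\infty}R_n(\Gamma_m)\le\varepsilon_m^{1-\eta}$.*

*Proof* Note that $|g(\pi)-g(\pi')|\le h(\pi,\pi')$, and that $\Psi(\varepsilon^a)/\Psi(\varepsilon)$ tends to $a^2$ or $a^{d+1}$.

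(i) Let $f=(f_1,\dots,f_m)$ and $z=\int f\,dq_0$. Let $\mathcal A$ be an affine subspace of least dimension such that $S_0=f^{-1}(\mathcal A)$ has $q_0$-probability one. Then $z$ is interior to the convex hull of $f(S_0)$, relative to $\mathcal A$. Otherwise some nonconstant affine function on $\mathcal A$ would vanish at $z$ and be nonnegative on $f(S_0)$. It would then vanish at $f(\tilde\pi)$ almost surely, contradicting minimality.

Steinitz's theorem states that an interior point of the convex hull of a set in $\mathbb R^b$, $b\ge1$, is interior to the convex hull of at most $2b$ of its points (Danzer et al. 1963). So there is $A\subset S_0$ with at most $2m$ points such that $z$ is interior, relative to $\mathcal A$, to the convex hull of $f(A)$. If $\dim\mathcal A=0$, one point suffices. For $\pi\in S_0$ and small $w>0$, that hull contains $(z-wf(\pi))/(1-w)$. Hence $\Gamma_m$ contains a prior $q_\pi$ that is supported on $A\cup\{\pi\}$ and charges $\pi$.

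Let $\varepsilon=\varepsilon_m^{1+\eta/2}$. By Proposition 4.1(a), the set of $\pi_0$ at distance greater than $\varepsilon$ from $A$ has probability tending to one. Fix such a $\pi_0$, so that $\mathrm{KL}(\pi_0,\cdot)>\varepsilon^2$ on $A$. Choose $y^+,y^-$ with $g(\delta_{y^+})>g(\delta_{y^-})$. Since $h_*$ is bounded, there is a constant $a>0$ such that the measures $(1-a\varepsilon)\pi_0+a\varepsilon\delta_{y^\pm}$ are within $h_*$-distance $\varepsilon/2$ of $\pi_0$. As $S_0$ is dense, we find $\pi^\pm\in S_0$ with

$$\mathrm{KL}(\pi_0,\pi^\pm)<\varepsilon^2,\qquad g(\pi^+)-g(\pi^-)\ge a'\varepsilon,$$

where $a'>0$ is a constant. By the strong law, the posterior of $q_{\pi^\pm}$ concentrates at $\pi^\pm$. Thus $\liminf_nR_n(\Gamma_m)\ge a'\varepsilon$, which exceeds $\varepsilon_m^{1+\eta}$ for large $m$.

(ii) Let $\varepsilon=\varepsilon_m^{1-\eta/2}$. By Proposition 4.1(b), for large $m$ the set $T_\varepsilon$ is a union of fewer than $m$ disjoint Borel cells of $h_*$-diameter at most $\varepsilon$. Let $\Gamma_m$ prescribe the $q_0$-probabilities of these cells and of $T_\varepsilon^c$. Let $\pi_0$ belong to a cell $U$ of positive mass.

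The function $\log(p_\pi/p_{\pi_0})$ is continuous in $\pi$ on the compact space $\mathcal S$. Its absolute value is at most $\overline k/\underline k$, which is $p_{\pi_0}$-integrable. By the uniform strong law, almost surely for large $n$ the quantity $n^{-1}\log\{l(\pi)/l(\pi_0)\}$ is within $\varepsilon^2$ of $-\mathrm{KL}(\pi_0,\pi)$ for all $\pi$. Since $\mathrm{KL}(\pi_0,\cdot)\le\varepsilon^2$ on $U$,

$$\sup_{q\in\Gamma_m}q\big(\mathrm{KL}(\pi_0,\cdot)>4\varepsilon^2\mid X\big)\le e^{-n\varepsilon^2}/q_0(U)\to0 .$$

It follows that $\limsup_nR_n(\Gamma_m)\le4\varepsilon$, which is less than $\varepsilon_m^{1-\eta}$ for large $m$. $\square$

*Remark 2* All the classes in our positive results prescribe the probabilities of a partition. Under I1–I2, therefore, arbitrary moment conditions give no saving over this simplest form of elicitation, to first order in $\log m$.

*Remark 3* The results concern mixing distributions that are typical under $q_0$. The constants in (1) are asymptotic, and we do not propose them as numerical approximations at moderate sample sizes. Noncompact $\mathcal Y$ is covered only by the arguments for Theorems 3.1 and 3.3(i).

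## 5 Examples

*Example 1 (Bernoulli kernel).* As in the first example of Betrò et al. (2006), let $\mathcal Y=[0,1]$ and let the kernel be Bernoulli. Suppose that $z(\tilde\pi)=\int y\,\tilde\pi(dy)$ has a bounded density under $q_0$. The sample mean is within $c/\sqrt n$ of $z(\tilde\pi)$ with probability at least $1-1/(4c^2)$. The argument for (4) gives

$$P(\iota_n\le t)\le\frac1{4c^2}+\frac{Cc\,e^t}{\sqrt n}.$$

By Theorem 3.3(i), every compatible sequence of size $o(\sqrt n)$ is brittle.

On the other hand, $D_n\le2$ and $h(\pi,\pi')\le|\arcsin\sqrt{z(\pi)}-\arcsin\sqrt{z(\pi')}|$. So $\mathcal S$ is a union of $N$ sets of diameter at most $2/N$. If $m_n/\sqrt n\to\infty$, apply Theorem 3.2(ii) with $N_n=\lceil(m_n\sqrt n)^{1/2}\rceil$ and $T_n=\mathcal S$. For every $g$ this gives robust classes containing $q_0$. The threshold is exactly of order $\sqrt n$.

*Example 2 (Dirichlet mixture of normals).* Take the Gaussian kernel of I1 and $\sigma=0$ in I2. On the line, the transition occurs at

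$$\log m\sim\frac{(\log n)^2}{4\log\log n},$$

whatever the precision and the base measure. Suppose that the analyst bounds marginal probabilities of the observations, marginal moments, or expected moments of $\tilde\pi$, as proposed by Betrò et al. (2006). If $q_0$ satisfies the bounds and their number is polynomial in $n$, the lower posterior probability of every reference credible set of level $0.95$ tends to zero.

With $m$ conditions and unlimited data, the narrowest attainable range of a nonconstant predictive probability, in the sense of Theorem 4.2, is

$$\exp\Big\{-(1+o(1))\sqrt{\tfrac12\log m\,\log\log m}\Big\}\quad(d=1),\qquad\exp\Big\{-(1+o(1))\sqrt{\tfrac{2\log m}{\theta(d+1)}}\Big\}\quad(d\ge2).$$

It tends to zero, but more slowly than every negative power of $m$.

## Appendix A

*Proof of Lemma 3.1.* Write $D=D_n$ and $e_n=e_{L_n}$, and take $n$ large.

**Step 1** *Every nonempty $U\subset\mathcal S$ contains points $\pi_1,\dots,\pi_b$, $b\le D$, such that for $\pi\in U$*

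$$p_\pi=\sum_{j=1}^ba_j(\pi)\,p_{\pi_j}+u_\pi,\qquad|a_j|\le2,\quad\sum_ja_j=1,\quad|u_\pi|\le3De_n,\tag{6}$$

*with continuous coefficients $a_j$.*

We use the maximal determinant construction of a barycentric spanner (Awerbuch and Kleinberg 2008). Let $\Phi(\pi)\in\mathbb R^D$ be the vector of moments of order at most $L_n$, including order zero. In the span of $\Phi(U)$ choose a basis $\Phi(\pi_1),\dots,\Phi(\pi_b)$, with $\pi_j\in U$, whose absolute determinant is at least half the supremum over such bases. By Cramer's rule, $\Phi(\pi)=\sum_ja_j\Phi(\pi_j)$ with $|a_j|\le2$. The moment of order zero gives $\sum_ja_j=1$. The signed measure $\pi-\sum_ja_j\pi_j$ has total variation at most $3D$ and annihilates polynomials of degree at most $L_n$. This gives the bound on $u_\pi$.

**Step 2** *Proof of (a).*

Let $p_*=b^{-1}\sum_jp_{\pi_j}$. Averaging is a standard way to bound density ratios; see, e.g., Compton et al. (2026). Under $p_*$ the functions $s_j=p_{\pi_j}/p_*-1$ have mean zero. Since $p_{\pi_j}\le Dp_*$ and the squared Hellinger distance is convex,

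$$\int s_j^2\,p_*\,d\lambda\le4D\int(\sqrt{p_{\pi_j}}-\sqrt{p_*})^2\,d\lambda\le4D\delta_n^2 .$$

Put $\tilde p_\pi=\sum_ja_jp_{\pi_j}=p_*(1+\sum_ja_js_j)$. For $N\le n$,

$$\prod_{i\le N}\frac{\tilde p_\pi(x_i)}{p_*(x_i)}-1=\sum_{r=1}^N\ \sum_{j_1,\dots,j_r}a_{j_1}\cdots a_{j_r}\sum_{i_1<\dots<i_r}s_{j_1}(x_{i_1})\cdots s_{j_r}(x_{i_r}).$$

The innermost sum does not depend on $\pi$. Its terms are orthogonal under $p_*^{\otimes N}$, so its $L^2$ norm is at most $(2\sqrt{nD}\,\delta_n)^r$. With $\zeta=4\sqrt n\,D^{3/2}\delta_n\to0$, we get

$$\int\sup_{\pi\in U}\Big|\prod_{i\le N}\tilde p_\pi(x_i)-\prod_{i\le N}p_*(x_i)\Big|\,d\lambda^N\le\sum_{r\ge1}\zeta^r\le2\zeta\le1 .$$

In particular $\int\sup_\pi|\prod_{i\le N}\tilde p_\pi(x_i)|\,d\lambda^N\le2$. Now expand $l(\pi)=\prod_i(\tilde p_\pi+u_\pi)(x_i)$ according to the factors in which $u_\pi$ appears. This gives

$$\int\sup_{\pi\in U}\Big|l(\pi)-\prod_{i\le n}\tilde p_\pi(x_i)\Big|\,d\lambda^n\le2\{(1+3Dn^{-4})^n-1\}\to0 .$$

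The last two displays prove (a).

**Step 3** *Proof of (b) and (c).*

Apply (6) with $U=\mathcal S$ and divide $[-2,2]^b$ into cubes of side $1/(2Dn^2)$. This partitions $\mathcal S$ into at most $(8Dn^2)^D\le n^{3D}$ nonempty Borel sets $A$. For $\pi\in A$, the function $\overline p_A=\sup_{\pi'\in A}p_{\pi'}$ satisfies

$$\int(\overline p_A-p_\pi)\,d\lambda\le\frac1{2n^2}+\frac{6D}{n^4}\le\frac1{n^2},$$

and hence $\|\sqrt{\overline p_A}-\sqrt{p_\pi}\|_2\le1/n$. For $\pi\in A$ and $\pi'\in A'$ it follows that

$$\int\min(\overline l_A,\overline l_{A'})\,d\lambda^n\le\Big(\int\sqrt{\overline p_A\,\overline p_{A'}}\,d\lambda\Big)^n\le\Big(1-\frac{h^2(\pi,\pi')}2+\frac3n\Big)^n .$$

Call $(A,A')$ distant if $h>\rho_n$ somewhere on $A\times A'$. Then

$$\sum_{(A,A')\text{ distant}}\int\min(\overline l_A,\overline l_{A'})\,d\lambda^n\le n^{6D}e^3n^{-8D}\to0.\tag{7}$$

This sum bounds the integral in (b).

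For (c), let $\hat A(x)$ maximize $\overline l_A(x)$, and let $\hat\pi_n$ be a fixed point of $\hat A$. If $h(\hat\pi_n,\tilde\pi)>\rho_n$ and $\tilde\pi\in A$, then $(A,\hat A)$ is distant. Moreover

$$P(\tilde\pi\in A,\ \hat A=A')\le\int_{\{\hat A=A'\}}\overline l_A\,d\lambda^n\le\int\min(\overline l_A,\overline l_{A'})\,d\lambda^n .$$

So (c) also follows from (7). $\square$

## Appendix B

Constants $C$ may change from line to line. They depend only on $\mathcal Y$, the kernel, the prior and the number $c$ in Proposition 4.1.

*Proof of Lemma 4.1.* Both kernels extend to entire functions of $z\in\mathbb C^d$, and

$$\int|k(x;z)|^2/\underline k(x)\,\lambda(dx)\le e^{C(1+|z|^2)}.$$

In the Gaussian case this follows from $|k(x;z)|^2\le e^{-|x-\Re z|^2+|\Im z|^2}$ and $1/\underline k(x)\le Ce^{3|x|^2/4}$. In the Poisson case use, in each coordinate, $|k(x;z)|\le e^{|z|}|z|^x/x!$ and $1/\underline k(x)\le C^{x+1}x!$.

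Write $k(x;y)=\sum_jc_j(x)y^j$. Cauchy's formula with radii $\sqrt{j_1},\dots,\sqrt{j_d}$ shows that the norm of $c_j$ in $L^2(\lambda/\underline k)$ is at most $C^{|j|+1}/\sqrt{j!}$. The same bound holds in $L^1(\lambda)$, since $\int\underline k\,d\lambda\le1$. Summing the series and its derivatives gives H1, the bound $\int e_L\,d\lambda\le Ce^{-L}$, and $\int\overline k^2/\underline k\,d\lambda<\infty$. In particular $L_n=O(\log n)$. For $C_0$ large,

$$h^2\le\mathrm{KL}\le\int\frac{(p_\pi-p_{\pi'})^2}{p_{\pi'}}\,d\lambda\le\int\frac{(p_\pi-p_{\pi'})^2}{\underline k}\,d\lambda\le h_*^2 .$$

The series defining $h_*$ converges uniformly, so $h_*$ is continuous.

Finally, $y^j$ has an unbiased estimator $t_j(x)$, a product of Hermite polynomials or of falling factorials. In one dimension its second moment is $\sum_{r\le j}\binom jr^2r!\,y^{2j-2r}$ or $\sum_{r\le j}\binom jr^2r!\,y^{2j-r}$, respectively. In dimension $d$ it is therefore at most $C^{|j|}j!$. The Cauchy–Schwarz inequality gives

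$$\Big|\int t_j(p_\pi-p_{\pi'})\,d\lambda\Big|\le h(\pi,\pi')\Big(2\int t_j^2(p_\pi+p_{\pi'})\,d\lambda\Big)^{1/2},$$

and (5) follows. $\square$

*Proof of Proposition 4.1.* We use two facts about a nonzero polynomial $Q$ of degree at most $L$, where $L\ge1$. Write $\|Q\|_\infty=\sup_{\mathcal Y}|Q|$.

- **P1:** The sum of the absolute values of its coefficients, and its $C^2$ norm on $\mathcal Y$, are at most $C^L\|Q\|_\infty$. This follows by expanding in Chebyshev polynomials.
- **P2:** $G(|Q|\le s\|Q\|_\infty)\le Cs^{1/L}$ for $s>0$. This follows from the inequality of Brudnyi and Ganzburg (1973), $\|Q\|_\infty\le(4d\,|\mathcal Y|/|A|)^L\sup_A|Q|$ for $A\subset\mathcal Y$ of positive volume $|A|$.

It suffices to find events $E_\varepsilon$, defined through the variables in I2 and with $P(E_\varepsilon)\to1$, having two properties. First, $P(E_\varepsilon,\ \tilde\pi\in B(\pi,\varepsilon))$ obeys the bound in (a). Second, the set $T'$ of values of $\tilde\pi$ on $E_\varepsilon$ obeys (b). Indeed, we can then take

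$$T_\varepsilon=\overline{T'}\cap\{\pi:\ P(E_\varepsilon\mid\tilde\pi=\pi)\ge1/2\}.$$

Write $r_i=\prod_{u\le i}(1-V_u)$, with $r_0=1$. The vector $(w_1,\dots,w_K)$ has density

$$\varphi_K=\prod_{i\le K}b_i(V_i)/r_{i-1},\tag{8}$$

where $b_i$ is the density of $V_i$.

**Step 1** *Suppose that on a Borel set $U$ each $\mu_j$, $j\ne0$, ranges in an interval of length $C^{|j|}e^t\varepsilon$. Then, as $t\to\infty$, $U$ is a union of at most $\exp\{(1+o(1))\psi(t)\}$ Borel sets of $h_*$-diameter at most $\varepsilon$.*

Cut the $j$th interval into pieces of length at most $\varepsilon2^{-|j|-d}C_0^{-|j|}\sqrt{j!}$. The resulting sets have the required diameter, and the logarithm of their number is at most

$$\sum_{j\ne0}\big(t+C|j|-\tfrac12\log j!\big)_+.$$

Let $J=\lfloor2t/\log t\rfloor$. Since $\log j!=|j|\log|j|+O(|j|)$, the terms with $|j|\ge2J$ vanish for large $t$, and $\frac12\log j!=t|j|/J+o(t)$ uniformly for $|j|\le2J$. The sum is therefore asymptotic to

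$$tJ^d\int_0^1(1-u)\frac{u^{d-1}}{(d-1)!}\,du=\frac{tJ^d}{(d+1)!}\sim\psi(t).$$

The same calculation gives

$$\sum_{0<|j|\le J}\big(t-C|j|-\tfrac12\log j!\big)\sim\psi(t).\tag{9}$$

**Step 2** *The proposition holds if $\sigma>0$ or $d=1$.*

Part (b) is Step 1 with $U=\mathcal S$ and $t=\ell$. For (a), let $J=\lfloor2\ell/\log\ell\rfloor$ and $K=\binom{J+d}d$, so that $\Psi(\varepsilon)$ is of order $K\ell$.

The logarithmic moments of the beta distribution give

$$E\log^+b_i(V_i)=O(\log(i+1)),\qquad E\log\frac1{1-V_i}\le\frac1{\theta+i\sigma}.$$

By (8), $E\log^+\varphi_K$ is $O(K\log K)$ if $\sigma>0$ and $O(K^2)$ if $\sigma=0$. In both cases considered here it is $O(KJ)$.

Order the multi-indices with $|j|\le J$, and let $W$ be the $K\times K$ matrix with entries $y_i^j$, $i\le K$. The ratio of its $i$th to its $(i-1)$th leading minor is $Q_i(y_i)$. Here $Q_i$ has degree at most $J$, depends only on $y_1,\dots,y_{i-1}$, and has a coefficient equal to one. By P1, $\|Q_i\|_\infty\ge C^{-J}$. By P2 and induction, the minors are almost surely nonzero and $E\log^+(1/|Q_i(y_i)|)=O(J)$. Markov's inequality now shows that

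$$E_\varepsilon=\Big\{\max(\varphi_K,\ 1/|\det W|)\le\exp\big(K\ell/\sqrt{\log\ell}\big)\Big\}$$

has probability tending to one.

Write $\tilde\pi=\sum_{i\le K}w_i\delta_{y_i}+r_K\pi_>$, where $\pi_>$ is independent of the first $K$ weights and atoms. Condition on $\pi_>$ and $y_1,\dots,y_K$, and make the linear change of variables $z_j=\sum_{i\le K}w_iy_i^j$, $|j|\le J$. Its Jacobian is $|\det W|$. We have $z_0\in[0,1]$ and $\mu_j(\tilde\pi)=z_j+(1-z_0)\mu_j(\pi_>)$. By (5) and (9), the condition $\tilde\pi\in B(\pi,\varepsilon)$ confines $z$ to a set of volume at most

$$\prod_{0<|j|\le J}2C_0^{|j|}\sqrt{j!}\,\varepsilon\le\exp\{-(1-o(1))\psi(\ell)\}.$$

On $E_\varepsilon$ the density of $z$ is at most $e^{o(\Psi(\varepsilon))}$, which proves (a).

From now on $\sigma=0$ and $d\ge2$. Put

$$K=\lceil\theta\ell+\ell^{3/4}\rceil,\qquad K'=\lfloor\theta\ell-\ell^{3/4}\rfloor,\qquad L=\lceil dK^{1/d}\rceil.$$

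The symbol $\Lambda$ denotes a quantity of the form $\exp(C\ell^{1/d}\log\ell)$, where $C$ may change at each occurrence.

**Step 3** *The event $E_\varepsilon$ on which the following hold for all $i,u\le K$ has probability tending to one.*

- **E1:** $|\log r_i+i/\theta|\le\ell^{2/3}$ and $|\log w_i+i/\theta|\le\ell^{2/3}$.
- **E2:** $|y_i-y_u|\ge K^{-2}$ if $i\ne u$.
- **E3:** There are polynomials $P_i$ of degree at most $L$ with $P_i(y_u)=1_{\{i=u\}}$ and $\|P_i\|_\infty\le K^{2L}$.

The variables $-\log(1-V_i)$ are exponential with mean $1/\theta$, and $P(\min_{i\le K}V_i<K^{-2})\to0$. So E1 follows from Kolmogorov's maximal inequality. Condition E2 fails with probability $O(K^{2-2d})$.

For E3, condition on the $K-1$ points other than $y_i$. Since $\binom{L+d}d\ge K$, some nonzero polynomial $Q$ of degree at most $L$ vanishes at all of them. By P2, $|Q(y_i)|>K^{-2L}\|Q\|_\infty$ except with probability $CK^{-2}$. Take $P_i=Q/Q(y_i)$ and sum the exceptional probabilities over $i$.

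Note that $r_K\le\varepsilon$ on $E_\varepsilon$ when $\varepsilon$ is small.

**Step 4** *Let $\pi'=\sum_iw_i\delta_{y_i}$ satisfy E1–E3. Put $\nu=\sum_{i\le K}w_i\delta_{y_i}$ and $\gamma(y)=\min_{i\le K}|y-y_i|$. If $h(\pi,\pi')\le2\varepsilon\ell^c$, then*

$$\int\gamma^2\,d\pi\le\Lambda\varepsilon,\qquad\Big|\int f\,d(\pi-\nu)\Big|\le\Lambda\varepsilon\,\|f\|_{C^2}\quad\text{for }f\in C^2(\mathcal Y).\tag{10}$$

For a fixed finite mixture, an inequality of this kind is due to Gassiat and van Handel (2014). Here we need to control its growth with $K$.

By P1, (5) and $r_K\le\varepsilon$, every polynomial $Q$ of degree at most $2L+2$ satisfies

$$\Big|\int Q\,d(\pi-\nu)\Big|\le\Lambda\varepsilon\,\|Q\|_\infty.\tag{11}$$

Put $P_0=1-\sum_{i=1}^KP_i$ and

$$Q(y)=P_0(y)^2+\sum_{i=1}^KP_i(y)^2|y-y_i|^2.$$

This polynomial vanishes at $y_1,\dots,y_K$, and $\|Q\|_\infty\le\Lambda$. Since $\sum_{i=0}^KP_i^2\ge1/(K+1)$ and $\gamma$ is bounded, $\gamma^2\le CKQ$. So (11) gives the first inequality in (10).

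For the second, the polynomial

$$Q_f(y)=\sum_{i=1}^KP_i(y)^2\Big\{f(y_i)+\big(\nabla f(y_i)-2f(y_i)\nabla P_i(y_i)\big)\cdot(y-y_i)\Big\}$$

has the same value and gradient as $f$ at each $y_i$. By P1, its $C^2$ norm is at most $\Lambda\|f\|_{C^2}$. Taylor's formula gives $|f-Q_f|\le\Lambda\|f\|_{C^2}\gamma^2$. Apply (11) to $Q_f$ and the first inequality in (10) to the remainder.

**Step 5** *Proof of (a).*

Given a ball of radius $\varepsilon$, fix one realization $\pi'=\sum_iw_i\delta_{y_i}$ from $E_\varepsilon$ that lies in it. If there is none, there is nothing to prove. Let $\tilde\pi=\sum_i\tilde w_i\delta_{\tilde y_i}$ be any other such realization. Then (10) holds with $\pi=\tilde\pi$.

For $i\le K'$, E1 gives $\tilde w_i\ge\varepsilon\exp(\ell^{3/4}/\theta-\ell^{2/3})$. Since $\tilde w_i\gamma(\tilde y_i)^2\le\Lambda\varepsilon$ and $\log\Lambda=o(\ell^{3/4})$, there is $u=u(i)\le K$ with $|\tilde y_i-y_u|\le K^{-2}/4$.

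Take a smooth function $\chi$ equal to one within distance $K^{-2}/4$ of $y_u$ and zero beyond distance $K^{-2}/2$, with $\|\chi\|_{C^2}\le CK^4$. By E2, it vanishes at the first $K$ atoms of both realizations, except at $y_u$ and $\tilde y_i$. The later atoms of $\tilde\pi$ have total mass at most $\varepsilon$. Applying (10) to $\chi$ and to the coordinates of $\chi(y)(y-y_u)$, and then using E1, we obtain

$$|\tilde w_i-w_{u(i)}|\le\Lambda\varepsilon,\qquad|\tilde y_i-y_{u(i)}|\le\Lambda\varepsilon\,e^{i/\theta+\ell^{2/3}}\qquad(i\le K').$$

On $E_\varepsilon$ the density (8) of the first $K'$ weights is at most $\prod_{i\le K'}\theta e^{i/\theta+\ell^{2/3}}$, because $b_i(V_i)/r_{i-1}\le\theta/r_i$. The atoms are independent of the weights and have bounded density. Summing over the at most $K^{K'}$ maps $u(\cdot)$, we bound the probability in question by

$$K^{K'}\prod_{i\le K'}\big(\Lambda\varepsilon\,e^{i/\theta+\ell^{2/3}}\big)^{d+1}=\exp\Big\{-\frac{\theta(d+1)}2\,\ell^2+O(\ell^{5/3})\Big\}.$$

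**Step 6** *Proof of (b).*

Let $\pi$ be within distance $\varepsilon\ell^c$ of $T'$, and take $\pi'$ and $\nu$ as in Step 4. Put $\bar w_i=e^{-i/\theta+\ell^{2/3}}$, so that $w_i\le\bar w_i$. For $i\le K$, round $w_i$ down to a multiple of $\varepsilon$, and move $y_i$ by at most $\varepsilon/\bar w_i$ to a fixed grid in $\mathcal Y$ with at most $C(1+\bar w_i/\varepsilon)^d$ points. The resulting measure $\nu'$ takes at most

$$\prod_{i\le K}C(1+\bar w_i/\varepsilon)^{d+1}=\exp\Big\{\frac{\theta(d+1)}2\,\ell^2+O(\ell^{5/3})\Big\}$$

values. Rounding changes the $j$th moment by at most $C^{|j|}K\varepsilon$. Together with (10) for $f(y)=y^j$, this gives

$$|\mu_j(\pi)-\mu_j(\nu')|\le C^{|j|}\Lambda\varepsilon\qquad\text{for all }j\ne0 .$$

For each value of $\nu'$, apply Step 1 with $t=\log\Lambda$ to the set of $\pi$ satisfying these inequalities. It is divided into $\exp\{O(\ell^{1+1/d}\log\ell)\}=e^{o(\ell^2)}$ Borel sets of $h_*$-diameter at most $\varepsilon$. Multiplying the two counts proves (b). $\square$
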